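# LOWER BOUNDS FOR THE CONVERGENCE TIME OF CONTINUOUS DESCENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aizicovici, Reich and Zaslavski showed that if a convex function has a sharp minimum and is Lipschitz on bounded sets, then an open dense set of its Lipschitz descent fields converges uniformly on any given ball. We determine how fast this convergence can be made. Consider $\kappa$-Lipschitz convex functions with a normalized sharp minimum and a fixed bound on the unit ball around the minimizer, and initial points in a fixed, sufficiently large ball. For small $\gamma$, the best perturbation of size $\gamma$ of a $1$-Lipschitz descent field reaches accuracy $\epsilon$ in worst-case time of order $\gamma^{-1}(\Phi+\log(1/\epsilon))$. Here $\Phi=\log\kappa$ in every infinite-dimensional Banach space, and $\Phi=\min\{(\log\kappa)^{(d-1)/(d+1)},\gamma^{-(d-1)/2}\}$ in Euclidean space of fixed dimension $d\ge2$. We also show that uniform convergence fails on some ball, for a nonempty open set of fields, whenever a continuous convex function with a sharp minimum is not Lipschitz on bounded sets.

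*2020 Mathematics Subject Classification.* 34D20, 47J35, 52A41, 54E52, 90C25.

*Key words and phrases.* Convergence time; convex function; descent method; lower bound; sharp minimum.

## 1. Introduction and preliminaries

A vector field along which a convex function does not increase need not lead to a minimizer, but a typical one does. Results of this kind, in the sense of Baire category, were obtained in [10, 11] for discrete descent methods and in [1, 2] for continuous ones. In [3], Aizicovici, Reich and Zaslavski replaced the dense $G_\delta$ set by an open dense set, for functions which have a sharp minimum and are Lipschitz on bounded sets. Their open set is built from one particular perturbation, a small pull toward the minimizer.

In this paper we ask whether any other perturbation could give faster convergence. We construct open sets consisting entirely of slow fields, and we prove upper bounds which match them up to constant factors. We also show that, for functions with a sharp minimum, the Lipschitz assumption of [3] is necessary as well as sufficient.

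Let $(X,\|\cdot\|)$ be a real Banach space and put $B(r)=\{x\in X:\|x\|\le r\}$. The space $\mathbb R^d$ always carries the Euclidean norm. We consider continuous convex functions $f:X\to\mathbb R$ such that

$$f(0)=0,\qquad f(x)\ge\|x\|\quad\text{for all }x\in X. \tag{1.1}$$

Up to a translation and a rescaling of $f$, this is the sharp minimum condition C(v) of [3]. It implies conditions C(i)–C(iii) of that paper. The directional derivative of $f$ is

$$f^0(x,u)=\lim_{t\to0^+}\frac{f(x+tu)-f(x)}t=\max\{\xi(u):\xi\in\partial f(x)\}.$$

If a curve $y$ has right derivative $y'(t)$, then $f\circ y$ has right derivative $f^0(y(t),y'(t))$.

Let $\operatorname{Lip}(V,r)$ be the Lipschitz constant of $V:X\to X$ on $B(r)$. Denote by $\mathcal A(f)$ the set of all $V$ such that $\operatorname{Lip}(V,r)<\infty$ for all $r$ and $f^0(x,Vx)\le0$ for all $x$. By (1.1), $V0=0$ for each $V\in\mathcal A(f)$. Hence the topology used in [3] is the one generated by the seminorms $\operatorname{Lip}(\cdot,r)$. For $W\in\mathcal A(f)$, every initial point determines a unique solution of $x'=Wx$ on $[0,\infty)$ [3, Proposition 1.1], which we call a trajectory of $W$. Put

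$$T(W,M,\epsilon)=\inf\{T\ge0:\ \|x(t)\|\le\epsilon\text{ for all }t\ge T\text{ and all trajectories of }W\text{ with }x(0)\in B(M)\}.$$

Note that

$$T(W,M,\epsilon)=\lambda^{-1}T(\lambda^{-1}W,M,\epsilon),\qquad\lambda>0. \tag{1.2}$$

In this notation the main result of [3] reads as follows.

**Theorem 1.1** ([3, Theorem 1.6]). *Let the convex function $f$ satisfy (1.1) and be Lipschitz on bounded sets, and let $M>0$. There is an open dense set $\mathcal F\subset\mathcal A(f)$, each element of which has a neighborhood $\mathcal U$ with $\sup_{W\in\mathcal U}T(W,M,\epsilon)<\infty$ for all $\epsilon>0$.*

The set $\mathcal F$ is a union of neighborhoods of the fields $x\mapsto Vx-\gamma x$. If $f$ is $\kappa$-Lipschitz, the time chosen in [3, (3.4)] has order $\kappa M/(\gamma\epsilon)$. Gronwall's inequality and [3, Lemma 2.5] improve this at once to $2\gamma^{-1}\log(\kappa M/\epsilon)$. To describe the true order, define for $\kappa\ge3$ and $0<\gamma\le1$

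$$\Phi(\kappa,\gamma)=\begin{cases}\log\kappa,&\dim X=\infty,\\[2pt] \min\big\{(\log\kappa)^{\frac{d-1}{d+1}},\ \gamma^{-\frac{d-1}2}\big\},&X=\mathbb R^d,\ d\ge2.\end{cases}$$

In the next three statements, $X$ is either an infinite-dimensional Banach space or $\mathbb R^d$ with $d\ge2$. The constants $c$, $C$ and $\gamma_0$ depend only on $M$, on $L$ where it occurs, and on $d$ in the Euclidean case. Our main result is the following lower bound.

**Theorem 1.2.** *Let $M\ge201$. There are $c>0$ and $\gamma_0\in(0,1]$ such that for all $\kappa\ge3$ and $\gamma\in(0,\gamma_0]$ there exist a $\kappa$-Lipschitz convex function $f$, which satisfies (1.1) and equals the norm on $B(1)$, and a $1$-Lipschitz field $V\in\mathcal A(f)$ with the following property:*

*Every $W\in\mathcal A(f)$ with $\operatorname{Lip}(W-V,M)\le\gamma$ satisfies*

$$T(W,M,\epsilon)\ge\frac c\gamma\Big(\Phi(\kappa,\gamma)+\log\frac1\epsilon\Big)\quad\text{for all }\epsilon\in(0,1].$$

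These fields $W$ form a neighborhood of $V$, so no choice of the dense set $\mathcal F$ avoids them. The number $201$ has not been optimized. The next theorem shows that the bound is attained.

**Theorem 1.3.** *Let $M\ge2$ and $L\ge1$. There is $C>0$ with the following property. Let $\kappa\ge3$ and $\gamma\in(0,1]$, and let the continuous convex function $f$ satisfy (1.1), $f\le L$ on $B(1)$, and $f\le\kappa M$ on $B(M)$. Let $V\in\mathcal A(f)$ and $\operatorname{Lip}(V,2M)\le1$. Then there is $U\in\mathcal A(f)$ with $\operatorname{Lip}(U-V,M)\le\gamma$ such that every $W\in\mathcal A(f)$ with $\operatorname{Lip}(W-U,2M)\le\gamma/(4ML)$ satisfies*

$$T(W,M,\epsilon)\le\frac C\gamma\Big(\Phi(\kappa,\gamma)+\log\frac1\epsilon\Big)\quad\text{for all }\epsilon\in(0,1].$$

**Corollary 1.4.** *Let $M\ge201$, $L\ge1$, $\kappa\ge3$, $\gamma\in(0,\gamma_0]$ and $\epsilon\in(0,1]$. Let $f$ range over the $\kappa$-Lipschitz convex functions which satisfy (1.1) and $f\le L$ on $B(1)$, let $V$ range over the $1$-Lipschitz fields in $\mathcal A(f)$, and let $W$ range over the fields in $\mathcal A(f)$ with $\operatorname{Lip}(W-V,M)\le\gamma$. Then*

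$$\frac c\gamma\Big(\Phi(\kappa,\gamma)+\log\frac1\epsilon\Big)\le\sup_{f,V}\ \inf_W\ T(W,M,\epsilon)\le\frac C\gamma\Big(\Phi(\kappa,\gamma)+\log\frac1\epsilon\Big).$$

Thus in infinite dimensions the perturbation of [3] is optimal in the worst case, up to a constant factor. In $\mathbb R^d$, for fixed $M$, $L$ and $\epsilon$, there is a bound independent of $\kappa$, and its exact order is $\gamma^{-(d+1)/2}$. Our last result concerns each individual function.

**Theorem 1.5.** *Let $X$ be any Banach space and let the continuous convex function $f$ satisfy (1.1). The conclusion of Theorem 1.1 holds for all $M>0$ if and only if $f$ is Lipschitz on bounded sets. If $f$ is not, then there are $M,\epsilon>0$ and a nonempty open set $\mathcal O\subset\mathcal A(f)$ such that $T(W,M,\epsilon)=\infty$ for all $W\in\mathcal O$.*

Functions of the latter kind exist on every infinite-dimensional Banach space (cf. [5]). Indeed, the Josefson–Nissenzweig theorem provides a weak$^*$ null sequence of unit functionals $\eta_n$, and one may take $f(x)=\|x\|+\sum_n n(\eta_n(x)-1)^+$.

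We know of no earlier lower bounds of this type for open sets of descent fields. The length estimates in [7, 8] concern gradient trajectories. Our finite-dimensional example builds on an idea of Bolte, Daniilidis, Ley and Mazet [4, Section 4.3], who cut small caps off a planar convex set, one after another, to obtain a convex function violating the Kurdyka–Łojasiewicz inequality. We need a quantitative version in every dimension, together with a Lipschitz descent field all of whose small perturbations have a trajectory visiting the caps in turn. Our infinite-dimensional example advances one coordinate at a time, in the spirit of the lower bounds in [9]. The use of parallel bodies in Lemma 2.4 is a classical device from polyhedral approximation (cf. [6]).

Section 2 contains the two constructions and a geometric lemma. Theorems 1.2, 1.3 and 1.5 are proved in Sections 3, 4 and 5, respectively.

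## 2. Auxiliary results

The first lemma produces a field which forces a trajectory through a prescribed sequence of stages.

**Lemma 2.1.** *Let the continuous convex function $f$ satisfy (1.1). Let $I=\{0,\dots,N\}$ or $I=\{0,1,2,\dots\}$, let $R\ge1$, and put $\beta=1/2000$ and $\delta=\beta/(2R)$. Assume that $y_i\in X$ and $\xi_i\in X^*$, $i\in I$, have norms at most $R$ and satisfy*

$$|\xi_i(y_i)-1|\le\beta,\qquad|\xi_i(y_j)|\le\beta\quad(i\ne j), \tag{2.1}$$

$$f(x)\ge f(y_{i-1})\quad\text{whenever }i\ge1\text{ and }\xi_i(x)\ge0.01. \tag{2.2}$$

*Then there is $V\in\mathcal A(f)$, Lipschitz on $X$ with a constant depending only on $R$, with the following property. If $W\in\mathcal A(f)$, $\|Wx-Vx\|\le\delta$ on $B(R+1)$ and $n\in I$, then the trajectory of $W$ with $x(0)=y_n$ satisfies $\xi_0(x(t))\ge1/4$ for some $t\ge2n$.*

*Proof.* Let $\varphi(u)=\min\{1,(100u-1)^+\}$. For $i\ge1$ set

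$$m_i(x)=\sup\{\varphi(\xi_j(x)):j\in I,\ j\ge i\},\qquad p_i=m_i-m_{i+1},$$

where an empty supremum is $0$. Then $0\le p_i\le\varphi\circ\xi_i$ for $i\in I\setminus\{0\}$, $\sum_ip_i\le1$, and each $p_i$ is $200R$-Lipschitz.

Let $Q$ be the convex hull of $0$ and all the $y_i$. If $\operatorname{dist}(x,Q)\le3\delta$, then $x$ is within $4\delta$ of a point $\sum\lambda_jy_j$ with $\lambda_j\ge0$ and $\sum\lambda_j\le1$. By (2.1), $|\xi_i(x)-\lambda_i|\le3\beta$ for all $i$. Hence $p_i(x)>0$ implies $\lambda_i>0.005$, which happens for at most $200$ indices. On the set of such $x$, the mapping

$$P(x)=\sum_{i\in I\setminus\{0\}}p_i(x)y_{i-1}$$

therefore takes values in $Q$ and is Lipschitz with a constant depending only on $R$. Put

$$\chi(x)=\min\{1,(3-\operatorname{dist}(x,Q)/\delta)^+\},\qquad Vx=\chi(x)P(x)-x.$$

Then $V$ is Lipschitz on $X$, again with a constant depending only on $R$. The point $\chi(x)P(x)$ is a convex combination of $0$ and of points $y_{i-1}$ with $p_i(x)>0$. By (2.2), $f(x+Vx)\le f(x)$. Thus $V\in\mathcal A(f)$.

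Let $x(\cdot)$ be the trajectory in the statement. Then

$$x(t)=e^{-t}y_n+\int_0^te^{s-t}\big[(\chi P)(x(s))+(W-V)x(s)\big]\,ds.$$

Hence $\operatorname{dist}(x(t),Q)\le\delta$ as long as the trajectory remains in $B(R+1)$, and therefore for all $t$. In particular, $\chi(x(t))=1$. By (2.1), the functions $x_j(t)=\xi_j(x(t))$ satisfy

$$x_j\ge-0.001,\qquad|x_j'+x_j-p_{j+1}(x)|\le0.001. \tag{2.3}$$

We construct times $t_n=0,t_{n-1},\dots,t_0$ such that $t_{k-1}\ge t_k+2$ and

$$x_k(t_k)\ge1/4,\qquad x_j(t)\le0.01\quad\text{for all }j>k\text{ and }t\ge t_k. \tag{2.4}$$

We have $x_n(0)\ge1-\beta$. If $I$ contains indices $j>n$, then $\sup_{j>n}x_j$ is continuous and is at most $\beta$ at $t=0$. As long as it does not exceed $0.01$, all $p_j(x)$ with $j>n$ vanish, and (2.3) shows that it does not even exceed $0.001$. This proves (2.4) for $k=n$.

Assume (2.4) for some $k\ge1$. For $t\ge t_k$ we have $p_{k+1}(x)=0$ and $p_k(x)=\varphi(x_k)$, so that $|x_k'+x_k|\le0.001$. Let $t'$ and $t_{k-1}$ be the first times after $t_k$ at which $x_k$ equals $0.02$ and $0.01$, respectively. Then

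$$t'-t_k\ge\log\frac{0.251}{0.021}>2,\qquad t_{k-1}-t'\le\log\frac{0.019}{0.009}<1,$$

and $x_k(t)\le0.01$ for $t\ge t_{k-1}$. Since $p_k(x)=1$ on $[t_k,t']$, it follows from (2.3) that

$$x_{k-1}(t')\ge0.999-e^{-2}>0.86,\qquad x_{k-1}(t_{k-1})\ge0.86e^{-1}-0.001>1/4.$$

Thus (2.4) holds for $k-1$. The time $t_0$ has the required properties. $\square$

The finite-dimensional construction uses a long closed curve on the unit sphere which does not come too close to itself.

**Lemma 2.2.** *Let $d\ge2$. There are $c,C>0$ such that for all sufficiently small $a>0$ there exist $\ell\in[ca^{2-d},Ca^{2-d}]$ and an $\ell$-periodic $C^2$ curve $\sigma:\mathbb R\to\mathbb R^d$ with $\|\sigma\|=\|\sigma'\|=1$, $\|\sigma''\|\le1/(100a)$ and*

$$\|\sigma(s)-\sigma(u)\|\ge\tfrac12\min\{100a,\operatorname{dist}(s-u,\ell\mathbb Z)\}\quad\text{for all }s,u. \tag{2.5}$$

*Proof.* For $d=2$ take the unit circle. Let $d\ge3$ and let $k$ be a positive integer. The grid graph $\{1,\dots,2k\}^{d-2}$ has a Hamiltonian path. Hence the grid graph $\{1,\dots,2k\}^{d-1}$ has a spanning rectangular grid with even side lengths, and therefore a Hamiltonian cycle. Round off each right angle of this cycle by a copy of one fixed smooth arc, within distance $1/10$ of the vertex. The resulting closed curve has length comparable to $k^{d-1}$ and bounded curvature. Since disjoint edges of the grid are at distance at least $1$, two points at arc distance $l$ are at Euclidean distance at least a constant times $\min\{1,l\}$.

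Shrink this curve by the factor $1/(4kd)$, so that it lies in the ball of radius $1/2$ in $\mathbb R^{d-1}$. Lift it to the sphere by $y\mapsto(y,\sqrt{1-\|y\|^2})$, and parametrize the result by arc length. We obtain a curve $\sigma$ of length $\ell$ comparable to $k^{d-2}$ such that

$$\|\sigma''\|\le C_1k,\qquad\|\sigma(s)-\sigma(u)\|\ge C_1^{-1}\min\{1/k,l\},\quad l=\operatorname{dist}(s-u,\ell\mathbb Z),$$

where $C_1\ge1$ depends only on $d$. If $l\le1/(C_1k)$, then Taylor's formula gives $\|\sigma(s)-\sigma(u)\|\ge l/2$. Otherwise $\|\sigma(s)-\sigma(u)\|\ge1/(C_1^2k)$. It remains to take $k=\lfloor1/(100C_1^2a)\rfloor$. $\square$

In the next lemma, the sublevel sets of $f$ lose caps of width about $a$ and depth about $a^2$, whose centers travel along $\sigma$. The field traps a trajectory near a spiral which follows these caps and moves inward by only $a^2$ in each circuit.

**Lemma 2.3.** *Let $X=\mathbb R^d$, $d\ge2$. There are $a_0,c,C>0$, depending only on $d$, such that for each $a\in(0,a_0]$ there exist a convex function $f$ satisfying (1.1) and a field $V\in\mathcal A(f)$ with the following properties:*

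(i) *$f$ equals the norm on $B(1)$ and is $\exp(Ca^{-d-1})$-Lipschitz;*

(ii) *$V$ vanishes on $B(1)$ and is $C$-Lipschitz;*

(iii) *if $W\in\mathcal A(f)$ and $\|Wx-Vx\|\le a^2/1000$ on $B(2)$, then $T(W,2,1)\ge ca^{-d-1}$.*

*Proof.* Take $\sigma$ and $\ell$ from Lemma 2.2 and put $\nu=a/\ell$. We choose $a_0$ so small that $a\le0.01$ and $\nu\le10^{-4}$.

*Step 1. Coordinates near the curve.* For a unit vector $\theta$, let $\rho(\theta)=\operatorname{dist}(\theta,\sigma(\mathbb R))$. Since $\langle\sigma'',\sigma\rangle=-1$ and $\|\sigma''\|\le1/(100a)$,

$$-1.1\le\langle\sigma''(u),\theta\rangle\le-0.9\quad\text{whenever }\|\sigma(u)-\theta\|\le10a. \tag{2.6}$$

Let $\rho(\theta)<a$. Every point $\sigma(\tau)$ nearest to $\theta$ satisfies

$$\langle\sigma'(\tau),\theta\rangle=0. \tag{2.7}$$

By (2.5), two nearest points have parameters within $4a$ of each other modulo $\ell$. Hence (2.6) and (2.7) show that $\tau=\tau(\theta)$ is unique modulo $\ell$. By the implicit function theorem, $\tau$ is locally a $C^1$ function of $\theta$ whose gradient has norm at most $2$. Put

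$$v=\sigma(\tau)-\langle\sigma(\tau),\theta\rangle\theta.$$

The vectors $\theta$, $v$ and $\sigma'(\tau)$ are pairwise orthogonal, and $\rho/2\le\|v\|\le\rho$.

*Step 2. The function and the field.* Let $S=\ell/a^2$ and $b(s)=1+s/S$. Define

$$g_s(x)=a^{-2}e^{s/a}\big(\langle\sigma(s),x\rangle-b(s)\big),\qquad f(x)=\max\Big\{\|x\|,\ \max_{0\le s\le S}g_s(x)\Big\}.$$

The function $f$ is convex and satisfies (1.1). Property (i) holds because $g_s\le0$ on $B(1)$ and $S/a=\ell/a^3$ is comparable to $a^{-d-1}$.

Write $x=r\theta$ with $r=\|x\|$, and let

$$G=\{r\theta:\ 1.1\le r\le1.9,\ \rho(\theta)\le a/100\}.$$

On $G$ the number $\omega=a^{-2}(r-b(\tau))$ is well defined modulo $1$. Let $\psi$ be the $1$-periodic function with

$$\psi(\omega)=0.01\max\{-1,\ 1-8|\omega-1/2|\},\qquad0\le\omega\le1,$$

and define on $G$

$$Yx=a^2\psi(\omega)\theta+r\big(v-a\sigma'(\tau)\big).$$

Choose $\chi:\mathbb R^d\to[0,1]$ which vanishes outside $G$, equals $1$ where $1.2\le r\le1.8$ and $\rho\le a/200$, and has Lipschitz constant $O(1/a)$. Put $V=\chi Y$ on $G$ and $V=0$ elsewhere. The local Lipschitz constants of $a^2\psi(\omega)$, $v$ and $a\sigma'(\tau)$ on $G$ are bounded by an absolute constant, and $\|Y\|\le3a$. This proves (ii).

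*Step 3. The descent property.* Let $x\in G$. To prove that $V\in\mathcal A(f)$, we have to show that $f^0(x,Yx)\le0$. We shall use the identity

$$\langle\sigma(s),x\rangle=r-\tfrac r2\|\sigma(s)-\theta\|^2. \tag{2.8}$$

Let $\tau_0$ be the representative of $\tau(\theta)$ for which $a^2\le r-b(\tau_0)<2a^2$. Then $S/20\le\tau_0\le S$, and by (2.8),

$$g_{\tau_0}(x)\ge\tfrac12e^{\tau_0/a}>\|x\|. \tag{2.9}$$

By the formula for the directional derivative of a maximum, it suffices to prove that $\langle\sigma(s),Yx\rangle\le0$ for each $s\in[0,S]$ which maximizes $g_s(x)$. Fix such an $s$, and put

$$D=a^{-2}\big(\langle\sigma(s),x\rangle-b(s)\big)>0.$$

If $s=\tau_0-u\ell$ with $u\ge1$, then

$$g_s(x)\le e^{\tau_0/a}e^{-u/\nu}(2+u)<\tfrac12e^{\tau_0/a},$$

contrary to (2.9). Hence $s>\tau_0-\ell$, and so $0<r-b(s)<3a^2$. In particular, $0<s<S$. Since $D>0$, (2.8) gives $\|\sigma(s)-\theta\|^2<6a^2$. Thus $\langle\sigma(s),\theta\rangle\in[0.9,1]$ and $\|\sigma(s)-\sigma(\tau)\|<3a$. By (2.5), we may choose the representative $\tau$ so that

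$$q:=(s-\tau)/a\in[-6,6].$$

For $u$ between $\tau$ and $s$ we have $\|\sigma(u)-\theta\|\le(|q|+0.01)a$. By (2.6) and (2.7), $\langle\sigma'(s),\theta\rangle=-\mu qa$ for some $\mu\in[0.9,1.1]$. The equation $\partial_sg_s(x)=0$ now reads

$$D=r\mu q+\nu. \tag{2.10}$$

As $D>0$, this implies that $q\ge-2\nu$. Furthermore,

$$\langle\sigma(s),\sigma'(\tau)\rangle=\int_\tau^s\langle\sigma'(u),\sigma'(\tau)\rangle\,du=\mu_1qa\quad\text{with }\mu_1\in[0.9,1],$$

$$\langle\sigma(s),v\rangle=\langle\sigma(s)-\theta,v\rangle\le0.01(|q|+0.01)a^2.$$

Using these relations and $q\ge-2\nu$, we obtain

$$a^{-2}\langle\sigma(s),Yx\rangle\le\psi(\omega)\langle\sigma(s),\theta\rangle-\tfrac12q^++0.001. \tag{2.11}$$

If $\omega\notin(1/4,3/4)+\mathbb Z$, then $\psi(\omega)=-0.01$, and the right-hand side of (2.11) is negative.

Assume that $\omega\in(1/4,3/4)+\mathbb Z$, and compute $\omega$ with the representative $\tau$ chosen above. By (2.8),

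$$D=\omega-q\nu-\tfrac r2a^{-2}\|\sigma(s)-\theta\|^2.$$

Since $D>0$, we have $\omega>-6\nu$, and therefore $\omega>1/4$. Together with (2.10), this yields

$$2.1|q|+\nu\ge D\ge\tfrac14-6\nu-(|q|+0.01)^2.$$

This is impossible if $|q|\le0.1$. Since $q\ge-2\nu$, we conclude that $q>0.1$. The right-hand side of (2.11) is then at most $0.01-0.05+0.001<0$. Thus $V\in\mathcal A(f)$.

*Step 4. A slow trajectory.* Let $W$ be as in (iii). Define $\tau_1$ by $1.7-b(\tau_1)=5a^2/8$, and consider the trajectory of $W$ starting at $1.7\sigma(\tau_1)$. Along it, choose $\tau(t)$ continuously with $\tau(0)=\tau_1$, so that $\omega(0)=5/8$. Let $t^*$ be the first time at which one of the inequalities

$$1.2<r<1.8,\qquad\rho<a/200,\qquad1/2<\omega<3/4 \tag{2.12}$$

fails. If there is no such time, then $T(W,2,1)=\infty$ and there is nothing to prove. On $[0,t^*]$ we have $Vx=Yx$, whence

$$|r'-a^2\psi(\omega)|\le a^2/1000,\qquad\|\theta'-v+a\sigma'(\tau)\|\le a^2/1000.$$

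Consequently $\|\theta'\|\le2a$, $|\tau'|\le4a$ and

$$|\omega'-\psi(\omega)|\le0.001+4\nu<0.01.$$

Since $\psi(1/2)=0.01$ and $\psi(3/4)=-0.01$, the last condition in (2.12) cannot fail at $t^*$.

Next, $\rho^2/2=1-\langle\sigma(\tau),\theta\rangle$. By (2.7) and the orthogonality relations of Step 1,

$$(\rho^2/2)'=-\langle v,\theta'\rangle\le-\|v\|^2+\|v\|a^2/1000.$$

This is negative when $\rho=a/200$, so the second condition cannot fail at $t^*$ either. Therefore $|r(t^*)-1.7|\ge0.1$. On the other hand, $r=b(\tau)+a^2\omega$, so that

$$|r(t^*)-1.7|\le4a^3t^*/\ell+a^2/8.$$

It follows that $t^*\ge\ell/(50a^3)$. Since $r(t^*)>1$, this proves (iii). $\square$

The last lemma is the source of the same exponents in the upper bound.

**Lemma 2.4.** *Let $K_0\subset K_1\subset\dots\subset K_n\subset B(R)$ be nonempty compact convex subsets of $\mathbb R^d$, and let $h_j=\max_{x\in K_j}\operatorname{dist}(x,K_{j-1})$. Then $\sum_{j=1}^nh_j^{(d+1)/2}\le C$, where $C$ depends only on $d$ and $R$.*

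*Proof.* Clearly $h_j\le2R$. Suppose that $x\in K_j$ is at distance $h_j>0$ from $K_{j-1}$. There is a unit vector $u$ such that $\langle u,y\rangle\le\langle u,x\rangle-h_j$ for all $y\in K_{j-1}$. Hence the set

$$(K_j+B(2R))\setminus(K_{j-1}+B(2R))$$

contains the interior of a cap of height $h_j$ of the ball $x+B(2R)$. The base of this cap has radius at least $(2Rh_j)^{1/2}$, so its volume is at least a constant times $h_j^{(d+1)/2}$. The displayed sets are pairwise disjoint and lie in $B(3R)$. Adding their volumes completes the proof. $\square$

## 3. Completion of the proof of Theorem 1.2

Write $\Phi=\Phi(\kappa,\gamma)$. It suffices to find $f$ and $V$ of the kind required in the theorem such that, for suitable constants $c_1,C_1>0$, the following properties hold:

(P1) $\|Vx\|\le C_1\gamma\|x\|$ for all $x\in B(1)$;

(P2) $T(W,M,1)\ge c_1\Phi/\gamma$ whenever $W\in\mathcal A(f)$ and $\operatorname{Lip}(W-V,M)\le\gamma$.

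Indeed, $B(1)=\{f\le1\}$ is invariant under each such $W$. By (P1), a trajectory starting on the unit sphere satisfies $\|x(t)\|\ge e^{-(C_1+1)\gamma t}$. Hence

$$T(W,M,\epsilon)\ge\frac{\log(1/\epsilon)}{(C_1+1)\gamma}.$$

Since also $T(W,M,\epsilon)\ge T(W,M,1)$, the theorem follows by averaging the two bounds.

When $\Phi$ is bounded by a constant, we may take $f=\|\cdot\|$ and $V=0$, because then $T(W,M,1)\ge\gamma^{-1}\log M$. We refer to this as the trivial case.

Assume that $X=\mathbb R^d$. Put

$$a=A\max\{(\log\kappa)^{-1/(d+1)},\gamma^{1/2}\},\qquad\lambda=2000\gamma/a^2,$$

where $A^{d+1}\ge C$ and $A^2\ge2000C$, with $C$ as in Lemma 2.3. Then $\Phi=(A/a)^{d-1}$. If $a>a_0$, we are in the trivial case. Otherwise, let $f$ and $V_0$ be the function and the field given by Lemma 2.3, and put $V=\lambda V_0$. By the choice of $A$, the function $f$ is $\kappa$-Lipschitz and $V$ is $1$-Lipschitz. Property (P1) holds because $V=0$ on $B(1)$.

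If $\operatorname{Lip}(W-V,M)\le\gamma$, then $\|\lambda^{-1}Wx-V_0x\|\le2\gamma/\lambda=a^2/1000$ on $B(2)$. By (1.2) and Lemma 2.3(iii),

$$T(W,M,1)\ge\frac{ca^{-d-1}}\lambda=\frac{cA^{1-d}}{2000}\cdot\frac\Phi\gamma.$$

This is (P2).

Assume now that $\dim X=\infty$, and let $N=\lfloor\log\kappa/\log200\rfloor$. If $N=0$, we are in the trivial case, so let $N\ge1$. By Auerbach's lemma and the Hahn–Banach theorem, there are unit vectors $u_0,\dots,u_N\in X$ with biorthogonal unit functionals $u_0^*,\dots,u_N^*\in X^*$. Put

$$y_i=200u_i,\qquad\xi_i=u_i^*/200,\qquad f(x)=\max\Big\{\|x\|,\ \max_{1\le i\le N}200^i(u_i^*(x)-1)\Big\}.$$

The function $f$ is convex and $\kappa$-Lipschitz, satisfies (1.1), and equals the norm on $B(1)$. If $i\ge1$ and $\xi_i(x)\ge0.01$, then $f(x)\ge200^i\ge f(y_{i-1})$. Thus Lemma 2.1 applies with $R=200$. It gives a field $V_0$ whose Lipschitz constant is bounded by an absolute constant $\Lambda$.

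Put $\lambda=\gamma M/\delta$, with $\delta$ as in that lemma, and $V=\lambda V_0$. Then (P1) holds, and $V$ is $1$-Lipschitz provided that $\gamma\le\gamma_0:=\min\{1,\delta/(M\Lambda)\}$.

If $\operatorname{Lip}(W-V,M)\le\gamma$, then $\|\lambda^{-1}Wx-V_0x\|\le\delta$ on $B(M)\supset B(201)$. By Lemma 2.1, the trajectory of $\lambda^{-1}W$ starting at $y_N$ has norm at least $50$ at some time $t\ge2N$. Therefore

$$T(W,M,1)\ge\frac{2N}\lambda\ge\frac\delta{M\log200}\cdot\frac{\log\kappa}\gamma.$$

This is (P2), and Theorem 1.2 is proved. $\square$

## 4. Completion of the proof of Theorem 1.3

We use the perturbation of [3], after cutting $V$ off outside $B(M)$:

$$Ux=\min\{1,(M+1-\|x\|)^+\}\,Vx-\gamma x.$$

Clearly $U\in\mathcal A(f)$ and $\operatorname{Lip}(U-V,M)\le\gamma$. Let $W$ be as in the theorem. Then $\operatorname{Lip}(W,2M)\le2M+3$. For $M+1\le\|x\|\le2M$ we have $\|Wx+\gamma x\|\le\gamma\|x\|/2$, so the norm decreases along $W$ there. Hence every trajectory starting in $B(M)$ remains in $B(M+1)$.

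Let $x\in B(2M)$ and $\xi\in\partial f(x)$. If $f\le f(x)$ on $B(r)$, then the subgradient inequality gives $\xi(x)\ge r\|\xi\|$. By convexity, $f(y)\le L\|y\|$ on $B(1)$. In view of (1.1), we may therefore always take $r=\|x\|/(2ML)$. Thus

$$\xi(Wx)\le-\gamma\xi(x)+\frac\gamma{4ML}\|x\|\,\|\xi\|\le-\frac\gamma2\xi(x).$$

We also have $\xi(x)\ge f(x)$, and we may take $r=1$ when $f(x)\ge L$. Consequently,

$$\xi(Wx)\le-\frac\gamma2f(x), \tag{4.1}$$

$$\xi(Wx)\le-\frac\gamma2\|\xi\|\quad\text{if }f(x)\ge L. \tag{4.2}$$

Let $x(\cdot)$ be a trajectory of $W$ with $x(0)\in B(M)$. By (4.1), $\|x(t)\|\le f(x(t))\le\kappa Me^{-\gamma t/2}$. This settles the infinite-dimensional case.

Let $X=\mathbb R^d$, and let $t_*$ be the first time at which $f(x(t))\le L$. By (4.1), $\|x(t)\|\le\epsilon$ for all $t\ge t_*+2\gamma^{-1}\log(L/\epsilon)$. Since $\Phi\ge1$, it remains to prove the two estimates

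$$t_*\le C\gamma^{-1}(\log\kappa)^{\frac{d-1}{d+1}},\qquad t_*\le C\gamma^{-\frac{d+1}2}. \tag{4.3}$$

For the first one, let $N=\lceil\log_2(\kappa M)\rceil$ and

$$K_j=\{y\in B(M+1):f(y)\le2^jL\},\qquad h_j=\max_{y\in K_{j+1}}\operatorname{dist}(y,K_{j-1}).$$

Then $x(0)\in K_N$. Lemma 2.4, applied separately to the even and the odd indices, gives $\sum_{j=0}^{N-1}h_j^{(d+1)/2}\le C$.

Suppose that $j\ge0$, $y\in K_{j+1}\setminus K_j$ and $\xi\in\partial f(y)$. Comparing $y$ with its nearest point in $K_{j-1}$, we see that

$$h_j\|\xi\|\ge f(y)-2^{j-1}L\ge f(y)/2.$$

By (4.2), $\log f(x(t))$ decreases at a rate of at least $\gamma/(4h_j)$ while $x(t)\in K_{j+1}\setminus K_j$. The trajectory therefore spends at most $4h_j/\gamma$ units of time in this set. By Hölder's inequality,

$$t_*\le\frac4\gamma\sum_{j=0}^{N-1}h_j\le\frac C\gamma N^{\frac{d-1}{d+1}},$$

which gives the first estimate in (4.3).

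For the second one, put $h=\gamma/(4M+8)$ and let $H_k$ be the closed convex hull of $x([k,\infty))$. Fix an integer $k$ with $0\le k<t_*$ and a vector $u\in B(h)$. Consider the curve

$$y(t)=x(t)+\min\{1,t-k\}u,\qquad t\ge k.$$

It lies in $B(2M)$, and its right derivative satisfies

$$\|y'-Wy\|\le h+(2M+3)h=\gamma/2.$$

By (4.2), the right derivative of $f\circ y$ is nonpositive whenever $f(y(t))\ge L$. Since $f(y(k))=f(x(k))>L$, it follows that $f(y(t))\le f(x(k))$ for all $t\ge k$. As $u$ was arbitrary,

$$H_{k+1}+B(h)\subset\{z:f(z)\le f(x(k))\}.$$

The point $x(k)$ is not in the interior of the set on the right, because $f(\lambda x(k))\ge\lambda f(x(k))$ for $\lambda>1$. Hence $\operatorname{dist}(x(k),H_{k+1})\ge h$, while $x(k)\in H_k$. Applying Lemma 2.4 to the nested sets $H_k$, we obtain $\lceil t_*\rceil h^{(d+1)/2}\le C$. This is the second estimate in (4.3), and Theorem 1.3 is proved. $\square$

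Corollary 1.4 follows by combining Theorems 1.2 and 1.3.

## 5. Completion of the proof of Theorem 1.5

In view of Theorem 1.1, we only need to prove the last assertion. Assume that $f$ is not Lipschitz on bounded sets. A convex function which is bounded on $B(2r)$ is Lipschitz on $B(r)$. Hence there is a bounded sequence $(z_n)_{n\ge1}$ with $f(z_n)\ge n$.

Choose $\zeta_n\in\partial f(z_n)$. Then $\zeta_n(z_n)\ge f(z_n)>0$, and the functionals $\eta_n=\zeta_n/\zeta_n(z_n)$ satisfy

$$\eta_n(z_n)=1,\qquad f(x)\ge n\quad\text{whenever }\eta_n(x)\ge1. \tag{5.1}$$

Since $f<1$ on a ball around the origin, (5.1) shows that the sequence $(\eta_n)$ is bounded. It also shows that for each $x\in X$ and each real $\lambda$, we have $\eta_n(\lambda x)<1$ for all large $n$. Therefore

$$\lim_{n\to\infty}\eta_n(x)=0\quad\text{for all }x\in X. \tag{5.2}$$

Passing to a subsequence, we may assume that $\lim_{k\to\infty}\eta_n(z_k)$ exists for each $n$.

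Let $\beta=1/2000$. We choose indices $k_0<n_0<k_1<n_1<\cdots$ recursively and put

$$y_i=100(z_{n_i}-z_{k_i}),\qquad\xi_i=\eta_{n_i}/100.$$

At step $i$, first take $k_i$ so large that

$$|\eta_{n_j}(z_n-z_{k_i})|\le\beta\quad\text{for all }j<i\text{ and }n\ge k_i.$$

Then, using (5.2), take $n_i>k_i$ so large that

$$|\eta_{n_i}(z_{k_i})|\le\beta,\qquad|\eta_{n_i}(y_j)|\le\beta\quad\text{and}\quad n_i\ge f(y_j)\quad\text{for all }j<i.$$

These choices and (5.1) give (2.1) and (2.2). The norms of all the $y_i$ and $\xi_i$ are bounded by some $R\ge1$.

Let $V$ and $\delta$ be given by Lemma 2.1 with $I=\{0,1,2,\dots\}$, and put

$$\mathcal O=\{W\in\mathcal A(f):\operatorname{Lip}(W-V,R+1)<\delta/(R+1)\}.$$

This set is open and contains $V$. For each $W\in\mathcal O$ and each $n$, the trajectory of $W$ starting at $y_n\in B(R)$ has norm at least $1/(4R)$ at some time $t\ge2n$. Hence $T(W,R,1/(5R))=\infty$ for all $W\in\mathcal O$. Theorem 1.5 is proved. $\square$
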